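# How Many Bins Are Enough? Treatment Effects with Discretized Covariates in Hölder Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment is often unconfounded given continuous covariates that the data report only in bins. This paper measures how much information about the ATE and the ATT the bins destroy. Suppose $q$ covariates on a cube are each cut into $K$ known intervals of comparable length. Outcomes are bounded, overlap holds, and the covariate density is bounded away from zero. The propensity score, the outcome regressions, and the density have Hölder smoothness $\alpha$, $\beta$, and $\gamma$. The widest identified set then has width of order $K^{-\rho}$, where $\rho=\min\{\alpha+\beta,\alpha+1,\beta+1,\gamma+2\}$. If $\alpha+\beta>q/2$ and $K$ grows as $N^\kappa$ with the sample size, the critical exponent is
$$\kappa^*=\max\left\{\frac1{2\rho},\ \frac{1/2-\min\{\alpha,\beta\}/q}{1+\gamma}\right\}.$$
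Above it, cell counts and cell means attain the efficiency bound of the unbinned data. Below it, no estimator is uniformly $\sqrt N$-consistent, even when the identified set is much narrower than $N^{-1/2}$. Finally, without smoothness of the density, no fixed deterministic rule with $M$ categories reduces the worst-case width below order $M^{-2/q}$. A randomized rounding rule attains $M^{-(\alpha+\beta)/q}$, which is optimal among all fixed rules.

**JEL Classification:** C14, C18, C21

**Keywords:** Coarsening Bias, Discretized Covariates, Minimax Rates, Partial Identification, Semiparametric Efficiency, Randomized Rounding

## 1 Introduction

Many observational studies identify the average treatment effect (ATE) and the average treatment effect on the treated (ATT) by assuming that potential outcomes are mean independent of treatment given covariates. When the covariates are observed exactly and the relevant regression functions are smooth enough, both effects can be estimated at rate $N^{-1/2}$ with the smallest possible asymptotic variance (Hahn, 1998).

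Often only a table of counts and mean outcomes by covariate bin is available, as in the earnings data of Angrist (1998). Liu (2026) shows that mean independence can then fail. That paper decomposes the bias of the usual within-bin comparison and bounds the effects using the means of neighboring bins. Its results concern one comparison and one family of restrictions. They leave open how much of the bias is unavoidable, how many bins make the loss negligible, and whether data could be coarsened in a better way. This paper answers these questions for the Hölder model described in the abstract.

The first result concerns identification. With $K$ intervals per covariate, the widest identified set has width of order $K^{-\rho}$. The usual comparison can have bias of order $K^{-2}$ however smooth the model is. Since $\rho>2$ exactly when $\alpha,\beta>1$ and $\gamma>0$, this bias is then largely removable from the table alone.

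Second, I study estimation. If $\alpha,\beta>q/4$, or if there are at most $N/\log N$ bins, the minimax error is of order $N^{-1/2}+K^{-\rho}$. Without smoothness of the density, I determine the minimax error for all $\alpha,\beta,q,K,N$, up to an arbitrarily small power of $N$. It contains a term $K^{-1}N^{-\min\{\alpha,\beta\}/q}$ that appears neither in the identification problem nor in the estimation problem without bins. For all $\gamma$ and all $\alpha+\beta>q/2$, I obtain the critical exponent $\kappa^*$ for the number of bins.

Third, I let the data provider choose the coarsening rule in advance. Without smoothness of the density, an ordinary grid gives the best identification rate among all deterministic rules, whatever the shapes of their cells. Every such rule needs at least order $N^{q/4}$ categories for uniformly $\sqrt N$-consistent estimation. If $\alpha+\beta>q/2$, randomized rounding needs only order $N^{q/(2\alpha+2\beta)}$, and no rule needs fewer.

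The paper builds on work on adjustment for grouped covariates. Cochran (1968) computes the bias left by subclassification, and Iacus, King, and Porro (2011) bound the error of matching within cells. Manski and Tamer (2002) study identification with interval regressors. Ou and Nabi (2026) reduce the error from discretizing a mediator from first to second order. Their correction uses within-bin means of the underlying variable, which are unavailable here. To my knowledge, no earlier work gives matching bounds over all estimators, or over all coarsening rules, for binned confounders.

Several tools come from elsewhere. Correcting grouped moments goes back to Sheppard (1898), and recovering moments by randomizing a quantizer is the idea of dithering (Gray and Stockham, 1993). With exact covariates, Robins et al. (2008, 2009) identify $\alpha+\beta=q/2$ as the boundary for $\sqrt N$ estimation. Liu, Mukherjee, Newey, and Robins (2017) obtain efficiency above it without a smooth density. My estimator uses higher-order U-statistics as they do, and expands an inverse matrix as in Kong and Valiant (2018). The lower bounds use the mixtures of Robins et al. (2009), moment matching (Lepski, Nemirovski, and Spokoiny, 1999), and an extreme point argument from the theory of widths (Pinkus, 1985). Rough densities are known to slow estimation of related targets with exact covariates (Aronow and Lopatto, 2026; Hou and Li, 2026; Park, 2026). The contribution here is the dependence on the bins, and I claim no novelty for rate terms that do not involve them.

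Section 2 presents the model and the identification result. Section 3 treats estimation, Section 4 treats the choice of rule, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Limits of Discretization

### 2.1 Modeling Smoothness and Coarsening

Let $X\in[0,1]^q$ have density $f$. Let $D\in\{0,1\}$ be the treatment, $Y(0),Y(1)\in[0,1]$ the potential outcomes, and $Y=Y(D)$. Write $e^*(x):=\Pr(D=1\mid X=x)$ and $\mu_d(x):=\mathrm E[Y(d)\mid X=x]$.

For $t>0$, let $k$ be the largest integer strictly below $t$. The Hölder norm $\|g\|_t$ is the maximum of the sup-norms of the derivatives of order at most $k$ and the $(t-k)$-Hölder constants of those of order $k$. Let $\|g\|_0$ be the sup-norm. Fix $\alpha,\beta>0$, $\gamma\ge0$, $\eta\in(0,1/4]$, and $L\ge2$.

**Assumption 1 (Mean independence).** $\mathrm E[Y(d)\mid X,D]=\mu_d(X)$ for $d\in\{0,1\}$.

**Assumption 2 (Overlap).** $\eta\le e^*\le1-\eta$ and $f\ge\eta$.

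**Assumption 3 (Smoothness).** $\|e^*\|_\alpha$, $\|\mu_0\|_\beta$, $\|\mu_1\|_\beta$, and $\|f\|_\gamma$ are at most $L$.

Let $\mathcal P$ be the set of distributions satisfying these assumptions. When $\gamma=0$, the density is only bounded above and below. With $\psi_d:=\mathrm E[\mu_d(X)]$,
$$\tau_{\mathrm{ATE}}=\psi_1-\psi_0,\qquad \tau_{\mathrm{ATT}}=\frac{\mathrm E[Y]-\psi_0}{\mathrm E[D]}.\tag{1}$$
Every result below holds for both effects, and $\tau$ stands for either one.

**Definition 1 (Coarsening rule).** A rule with $M$ categories is a known Markov kernel $Q(w\mid x)$, $w\in\{1,\dots,M\}$, that does not depend on $P\in\mathcal P$ or on the sample. The reported category $W$ is drawn from $Q(\cdot\mid X)$, independently of $(D,Y(0),Y(1))$ given $X$. The rule is *deterministic* if $W$ is a function of $X$.

The leading case is a *grid* $Q_K$. Each axis is cut into $K$ intervals with lengths between $1/(\Lambda K)$ and $\Lambda/K$, for a fixed $\Lambda\ge1$, and $W$ records which of the $K^q$ bins contains $X$.

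The researcher observes $N\ge2$ independent copies of $(Y,D,W)$. I measure the loss from coarsening by
$$\operatorname{width}(Q):=\sup\{|\tau(P)-\tau(P')|:\ P,P'\in\mathcal P\text{ give the same law of }(Y,D,W)\},$$
$$R_N(Q):=\inf_{\widehat\tau}\sup_{P\in\mathcal P}\big(\mathrm E_P[(\widehat\tau-\tau(P))^2]\big)^{1/2}.$$
The first is the diameter of the widest identified set. The second is the minimax error.

Fix an integer $r\ge\max\{\alpha,\beta\}$, and define
$$s:=\min\{\alpha,\beta\},\qquad \rho:=\min\{\alpha+\beta,\ s+1,\ \gamma+2\}.$$
Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $(q,\alpha,\beta,\gamma,\eta,L,\Lambda,r)$, and on $\varepsilon$ where it appears.

### 2.2 What the Bins Identify

**Theorem 1 (Width of the identified set).** *Under Assumptions 1–3, every grid satisfies $\operatorname{width}(Q_K)\asymp K^{-\rho}$.*

To interpret the exponent, take $q=1$. The ATT coarsening bias in Proposition 1 of Liu (2026) can be written as
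$$\sum_w\frac{\Pr(D=0,W=w)}{\Pr(D=1)}\operatorname{Cov}\left(\frac1{1-e^*(X)},\ \mu_0(X)\ \Big|\ D=0,W=w\right).$$
Suppose the bins have equal width, $X$ is uniform among untreated units, and both functions in the covariance are affine and nonconstant. The bias is then a nonzero multiple of $K^{-2}$. In the same example, Liu's bounds under $1$-mean dependence, which do not use smoothness, have width of order $K^{-1}$.

Informally, each covariance is the product of two slopes and the variance of $X$ within the bin. Neighboring bins reveal the slopes. They reveal the variance only to the extent that the density is smooth, which explains the exponent $\gamma+2$. The proof shows that this limit remains when $e^*$, $\mu_0$, and $\mu_1$ are known. The other exponents come from oscillations of these functions inside the bins, and they remain when $X$ is known to be uniform.

### 2.3 A Corrected Estimand

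The upper bound in Theorem 1 is constructive. Let $\mathbb V_n$ be the polynomials of degree at most $n$ in each coordinate. On each axis, split the intervals into consecutive runs of between $2r+1$ and $4r+1$ intervals. Call a product of runs a *patch*.

Let $\Pi$ replace a function by its Lebesgue average on each bin. For $p\in\mathbb V_{2r}$, define $Tp$ on a patch $S$ as $\Pi\widetilde p$, where $\widetilde p\in\mathbb V_{2r}$ solves
$$\int_S(\Pi\widetilde p)\,z=\int_S p\,z\qquad\text{for all }z\in\mathbb V_{2r}.\tag{2}$$
Lemma S.1 shows that the solution exists and is unique. Since $Tp$ is constant on bins, $Tp(X)$ is an observed substitute for $p(X)$.

Next, take $H\le1$ at least as large as the longest run. Merge consecutive runs into intervals with lengths in $[H,3H]$, and call their products *blocks*. For a block $B$ of volume $|B|$, let $b$ be a basis vector of $\mathbb V_r$ that is orthonormal under the uniform distribution on $B$. For a fixed $d$, define
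$$Z_B:=\frac{\mathbb I\{X\in B\}}{|B|}\Big(Tb(X),\ \ \mathbb I\{D=d\}\,Y\,Tb(X),\ \ \mathbb I\{D=d\}\,T(bb')(X)\Big),$$
where $T$ acts entry by entry. This is a function of $(Y,D,W)$. Write $(u_B,v_B,G_B):=\mathrm E[Z_B]$ and
$$\widetilde\psi_d:=\sum_B|B|\,u_B'G_B^{-1}v_B.$$

**Proposition 2 (Accuracy of the corrected estimand).** *Under Assumptions 1–3, there is a constant $C_0$ with the following property. If $C_0/K\le H\le1$, the eigenvalues of every $G_B$ lie in $[\eta^2/2,2L]$, and*
$$|\widetilde\psi_d-\psi_d|\lesssim K^{-\rho}+H^{\alpha+\beta}+K^{-(1+\gamma)}H^s.$$

The choice $H=C_0/K$ gives error $O(K^{-\rho})$. Larger blocks are needed for estimation when bins contain few observations.

## 3 Estimation and Efficiency

### 3.1 An Estimator Based on Counts and Means

Replacing $\mathrm E[Z_B]$ by a sample mean creates a bias that accumulates over blocks. I instead estimate a polynomial approximation without bias. Set
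$$H_N:=\Big(\frac{\log N}N\Big)^{1/q},\qquad H:=C_0\max\{K^{-1},H_N\},\qquad J:=\lceil8L\eta^{-2}\log N\rceil,$$
with $C_0$ sufficiently large. If $H>1$, set $\widehat\tau:=0$. Otherwise let
$$\Psi(u,v,G):=\frac1{2L}\sum_{j=0}^{J-1}u'\Big(I-\frac G{2L}\Big)^jv.$$
Each monomial of $\Psi(\mathrm E[Z_B])$ is a product of expectations. Replace its factors by the corresponding entries of $Z_B$ for distinct observations, and average over all choices of these observations. Call the result $\widehat\Psi_B$, and let $\widehat\psi_d:=\sum_B|B|\widehat\Psi_B$. With bars denoting sample means, define
$$\widehat\tau_{\mathrm{ATE}}:=\widehat\psi_1-\widehat\psi_0,\qquad \widehat\tau_{\mathrm{ATT}}:=\frac{\overline Y-\widehat\psi_0}{\max\{\overline D,\eta/2\}}.$$
Because $\Psi$ is linear in $v$, these estimators use only the count and the mean outcome for each bin and treatment status. They do not require the smoothness indices, only the upper bound $r$.

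Call an estimator *efficient* if, under every $P\in\mathcal P$, it is asymptotically linear with the efficient influence function of the nonparametric model in which $X$ is observed (Hahn, 1998).

**Proposition 3 (Error of the estimator).** *Under Assumptions 1–3, let $A_N:=K^{-\rho}+H_N^{\alpha+\beta}+K^{-(1+\gamma)}H_N^s$. For every grid,*
$$\sup_{P\in\mathcal P}\big(\mathrm E_P[(\widehat\tau-\tau)^2]\big)^{1/2}\lesssim N^{-1/2}+A_N.$$
*If $\sqrt NA_N\to0$, then $\widehat\tau$ is efficient.*

### 3.2 Minimax Rates and the Number of Bins

**Theorem 4 (Minimax rates).** *Let Assumptions 1–3 hold, and let $Q_K$ be any grid.*

*(i) Suppose that (a) $K^q\le N/\log N$, or (b) $s>q/4$, or (c) $\alpha+\beta>q/2$ and $\gamma\ge s$. Then*
$$R_N(Q_K)\asymp N^{-1/2}+K^{-\rho}.$$

*(ii) Suppose $\gamma=0$, and let*
$$\mathcal R:=N^{-1/2}+N^{-(\alpha+\beta)/q}+K^{-\rho}+K^{-1}N^{-s/q}.$$
*For every $\varepsilon>0$ and all $N$ and $K$,*
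$$N^{-\varepsilon}\,\mathcal R\ \lesssim\ R_N(Q_K)\ \lesssim\ (\log N)^{(\alpha+\beta)/q}\,\mathcal R.$$

The first two terms of $\mathcal R$ remain when $K\to\infty$, and the third remains when $N\to\infty$. The fourth vanishes in both limits. It arises because units can sit slightly to one side within their bins. Such shifts add fluctuations of size $K^{-1}$ to the bin means of even a very smooth function. These can be correlated with oscillations of the rougher function at scale $N^{-1/q}$, which the sample cannot resolve.

The next theorem covers every degree of smoothness of the density.

**Theorem 5 (Critical number of bins).** *Let Assumptions 1–3 hold with $\alpha+\beta>q/2$. Consider any sequence of grids with $K=\lceil N^\kappa\rceil$, $\kappa\ge0$, and define*
$$\kappa^*:=\max\left\{\frac1{2\rho},\ \frac{1/2-s/q}{1+\gamma}\right\}.$$

*(i) If $\kappa>\kappa^*$, then $\widehat\tau$ is efficient and $R_N(Q_K)\asymp N^{-1/2}$.*

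*(ii) If $\kappa<\kappa^*$, there is $\delta>0$ such that $R_N(Q_K)\ge N^{-1/2+\delta}$ for all large $N$.*

For example, let $q=1$, $\alpha=\beta=3$, and $\gamma=2$. Then $\kappa^*=1/8$, whereas the uncorrected comparison needs $\kappa>1/4$ for its bias to be negligible.

For an example in which the second term binds, let $q=8$, $\alpha=4$, $\beta=1$, and $\gamma=0$, so that $\kappa^*=3/8$. With $K=\lceil N^{1/3}\rceil$, every identified set has width $O(N^{-2/3})$, and exact covariates would permit efficient estimation. Nevertheless the minimax error is $N^{-11/24+o(1)}$. Checking identification and precision separately is therefore not enough. By Theorem 4(i), this problem arises only in sparse tables, where the number of bins exceeds $N/\log N$.

## 4 Choosing the Coarsening Rule

A data provider who may release $M$ categories is not restricted to a grid. Consider the following rule, which I call *binomial rounding*. Divide $[0,1]^q$ into $n^q$ equal cubes, with $n:=\lfloor M^{1/q}/(2r+1)\rfloor$. Let $t\in[0,1]^q$ be the relative position of $X$ in its cube. Report the cube together with $q$ independent draws from $\operatorname{Binomial}(2r,t_j)$, $j=1,\dots,q$. If $n=0$, report a single category.

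**Theorem 6 (Optimal coarsening).** *Let Assumptions 1–3 hold, and let the infima range over rules with at most $M$ categories.*

*(i) For every $\gamma\ge0$, $\inf_Q\operatorname{width}(Q)\asymp M^{-(\alpha+\beta)/q}$. If $\alpha+\beta>q/2$, then*
$$\inf_QR_N(Q)\asymp N^{-1/2}+M^{-(\alpha+\beta)/q}.$$
*Binomial rounding attains both rates. It permits efficient estimation if $\alpha+\beta>q/2$ and $M/N^{q/(2\alpha+2\beta)}\to\infty$.*

*(ii) If $\gamma=0$, then*
$$\inf_{Q\ \mathrm{deterministic}}\operatorname{width}(Q)\asymp M^{-(\min\{\alpha,1\}+\min\{\beta,1\})/q},$$
*and an equal-width grid attains this rate.*

Without a smooth density, no deterministic rule benefits from more than one derivative of $e^*$ or $\mu_d$. With five or more covariates, every such rule needs more categories than observations for uniformly $\sqrt N$-consistent estimation. Binomial rounding needs only $o(N)$ categories whenever $\alpha+\beta>q/2$. Its advantage is that low-order moments of $X$ within each cube are identified exactly, whatever the density.

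## 5 Conclusion

In Hölder models, the loss from discretization can be computed. Smoothness allows much of the usual coarsening bias to be removed from counts and means, and sufficiently many bins give full efficiency. In sparse tables, binning and sampling interact and can cost more than either does alone. Randomized rounding removes the limit that an unknown, rough density places on all deterministic rules.

Some cases remain open. For $\gamma>0$ outside conditions (a)–(c), I do not determine the minimax rate when it is slower than $N^{-1/2}$. Theorem 5 does not cover $\kappa=\kappa^*$. The analysis also excludes unbounded end bins and rules chosen from the data, and it does not optimize constants.

## References

Angrist, J. D. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. *Econometrica* 66, 249–288.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

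Cochran, W. G. (1968). The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics* 24, 295–313.

Gray, R. M. and T. G. Stockham (1993). Dithered quantizers. *IEEE Transactions on Information Theory* 39, 805–812.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Iacus, S. M., G. King, and G. Porro (2011). Multivariate matching methods that are monotonic imbalance bounding. *Journal of the American Statistical Association* 106, 345–361.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

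Liu, C. (2026). Lost in the bins: Treatment effects with discretized covariates. arXiv:2611.14789.

Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Manski, C. F. and E. Tamer (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica* 70, 519–546.

Ou, X. and R. Nabi (2026). Coarsening bias from variable discretization in causal functionals. arXiv:2602.22083.

Park (2026). Work on the expected conditional covariance under a rough design density, as cited in arXiv:2612.45279.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

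Sheppard, W. F. (1898). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. *Proceedings of the London Mathematical Society* 29, 353–380.

---

# Supplementary Material

Throughout, $h:=1/K$ unless it is redefined.

## S.1 Proofs for Section 2

**Lemma S.1 (Properties of $T$).** *Equation (2) has a unique solution, $T$ is linear, and $T1=1$. On every patch $S$, $\sup_S|Tp|\lesssim\sup_S|p|$. The error $\mathcal Ep:=Tp-p$ is orthogonal to $\mathbb V_{2r}$ in $L^2(S)$ and satisfies $\sup_S|\mathcal Ep|\lesssim h\sup_S\|\nabla p\|$.*

*Proof.* A univariate polynomial with zero mean on $2r+1$ disjoint intervals has $2r+1$ distinct zeros. Hence $\Pi$ is injective on $\mathbb V_{2r}$ when $q=1$, and by taking tensor products for all $q$.

Rescale $S$ to the unit cube. The number of intervals is bounded and their lengths are bounded below, so the cutoffs range over a compact set. Thus $\|\Pi z\|_{L^2}\gtrsim\|z\|_{L^2}$ on $\mathbb V_{2r}$, uniformly over patches. Since $\int(\Pi\widetilde p)z=\int(\Pi\widetilde p)(\Pi z)$, system (2) is uniformly positive definite. It has a unique solution, and $\|\widetilde p\|_{L^2}\lesssim\|p\|_{L^2}$. Equivalence of norms on $\mathbb V_{2r}$ gives the bound on $Tp$.

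For $p=1$ the solution is $\widetilde p=1$. Orthogonality restates (2). The last bound follows by subtracting a constant from $p$. ∎

*Proof of Proposition 2.* Fix $d$, and write
$$\omega:=1/\Pr(D=d\mid X=\cdot),\qquad a:=f/\omega,\qquad \mu:=\mu_d,\qquad \gamma':=\min\{\alpha,\gamma\}.$$
Then $\psi_d=\int a\omega\mu$, $\eta^2\le a\le L$, $\|\omega\|_\alpha\lesssim1$, and $\|a\|_{\gamma'}\lesssim1$. Fix a block $B$, and let $\langle\cdot\rangle$ denote the Lebesgue average over it. By Assumption 1,
$$u=\langle a\omega\,Tb\rangle,\qquad v=\langle a\mu\,Tb\rangle,\qquad G=\langle a\,T(bb')\rangle.$$
On $B$, $\|b\|\lesssim1$ and $\|\nabla b\|\lesssim1/H$. Lemma S.1 gives $\|G-\langle abb'\rangle\|\lesssim h/H$. The eigenvalues of $\langle abb'\rangle$ lie in $[\eta^2,L]$, so the eigenvalue claim holds for large $C_0$.

Let $\omega_B=\vartheta_\omega'b$ and $\mu_B=\vartheta_\mu'b$ be the Taylor polynomials of degrees $\lceil\alpha\rceil-1$ and $\lceil\beta\rceil-1$ at the center of $B$. They and their gradients are $O(1)$, so $\mathcal E\omega_B$ and $\mathcal E\mu_B$ are $O(h)$. The remainders $\bar\omega:=\omega-\omega_B$ and $\bar\mu:=\mu-\mu_B$ are $O(H^\alpha)$ and $O(H^\beta)$. Since $G$ is symmetric,
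$$u'G^{-1}v=\big[u'\vartheta_\mu+\vartheta_\omega'v-\vartheta_\omega'G\vartheta_\mu\big]+(u-G\vartheta_\omega)'G^{-1}(v-G\vartheta_\mu).\tag{S.1}$$

*The bracket in (S.1).* It equals $\langle a[\omega T\mu_B+\mu T\omega_B-T(\omega_B\mu_B)]\rangle$, which expands to
$$\langle a\omega\mu\rangle-\langle a\bar\omega\bar\mu\rangle+\langle a\bar\omega\,\mathcal E\mu_B\rangle+\langle a\bar\mu\,\mathcal E\omega_B\rangle+\langle a\Gamma\rangle,$$
where $\Gamma:=\omega_B\mathcal E\mu_B+\mu_B\mathcal E\omega_B-\mathcal E(\omega_B\mu_B)$. The second term is $O(H^{\alpha+\beta})$.

On each patch, $a$ is within $O(h^{\gamma'})$ of an element of $\mathbb V_r$. Also, $\bar\omega$ is within $O(h^\alpha)$ of an element of $\mathbb V_r$ of size $O(H^\alpha)$. Hence $a\bar\omega$ is within $O(h^{\gamma'}H^\alpha+h^\alpha)$ of $\mathbb V_{2r}$, and similarly for $a\bar\mu$. By orthogonality,
$$|\langle a\bar\omega\,\mathcal E\mu_B\rangle|+|\langle a\bar\mu\,\mathcal E\omega_B\rangle|\lesssim h^{1+\gamma'}H^s+h^{1+s}.$$

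The function $\Gamma$ is bilinear in $(\omega_B,\mu_B)$ and vanishes when either argument is constant. On each patch, subtract from both polynomials their values at one point. Both become $O(h)$, so $\Gamma=O(h^2)$. Since $\Gamma$ is orthogonal to $\mathbb V_r$ on each patch, $|\langle a\Gamma\rangle|\lesssim h^{2+\gamma'}$.

*The last term in (S.1).* Write
$$v-G\vartheta_\mu=\langle a\bar\mu\,Tb\rangle+\langle a[\mu_B\mathcal Eb-\mathcal E(\mu_Bb)]\rangle.$$
The expression in square brackets does not change when a constant is subtracted from $\mu_B$, so it is $O(h)$. It is orthogonal to $\mathbb V_r$ on each patch. The same argument applies to $u$, and therefore
$$\|v-G\vartheta_\mu\|\lesssim H^\beta+h^{1+\gamma'},\qquad \|u-G\vartheta_\omega\|\lesssim H^\alpha+h^{1+\gamma'}.\tag{S.2}$$

Together these bounds give
$$|u'G^{-1}v-\langle a\omega\mu\rangle|\lesssim H^{\alpha+\beta}+h^{1+\gamma'}H^s+h^{1+s}+h^{2+\gamma'}.$$
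Use $h^{\gamma'}\le h^s+h^\gamma$, multiply by $|B|$, and sum over blocks. ∎

**Conventions for the lower bounds.** Set $Y(1)=0$. Given $(X,D)$, let $Y(0)$ be Bernoulli with mean $\mu(X)$. Write $\omega=1/(1-e^*)$, $a=f/\omega$, and $\psi=\int a\omega\mu$. The law of $(Y,D,W)$ is determined by the integrals of $a$, $a\omega$, and $a\mu$ against each $Q(w\mid\cdot)$. If two models share these integrals, then by (1) their ATEs and their ATTs differ by at least $|\psi-\psi'|$.

Call a function *$h$-smooth* if its derivatives of each order $j\ge0$ are $O(h^{-j})$, with constants that may depend on $j$. Products of $h$-smooth functions are $h$-smooth, as are reciprocals of those bounded away from zero. If $g$ is $h$-smooth and $h\le1$, then $\|h^tg\|_t\lesssim1$ for each fixed $t\ge0$. Below, $c>0$ is a small constant. In every construction, $(f,e^*,\mu)$ is within $O(c)$ of $(1,1/2,1/2)$ in the norms of Assumption 3, so the model belongs to $\mathcal P$.

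**Lemma S.2 (Bounds for every rule).** *Every rule with at most $M$ categories satisfies $\operatorname{width}(Q)\gtrsim M^{-(\alpha+\beta)/q}$ and $R_N(Q)\gtrsim N^{-1/2}+\operatorname{width}(Q)$.*

*Proof.* Let $h:=1/\lceil(2M)^{1/q}\rceil$. Place a rescaled copy $\varphi_j$ of a fixed smooth bump inside each of the $h^{-q}\ge2M$ cubes of side $h$. Consider the vectors $z\in[-1,1]^{h^{-q}}$ for which $\xi:=\sum_jz_j\varphi_j$ is orthogonal to every $Q(w\mid\cdot)$. They form a nonempty polytope. An extreme point has at most $M$ coordinates in $(-1,1)$, since otherwise it could be moved in two opposite directions within the polytope. For such a point, $\xi$ is $h$-smooth and $\int\xi^2\gtrsim1$. Summing the constraints gives $\int\xi=0$.

Take $f=1$ and $a=1/2+ch^\alpha\xi$. Compare $\mu=1/2$ with $\mu'=1/2+ch^\beta\xi/a$. Since $a\mu'-a\mu=ch^\beta\xi$, the observed laws agree. Moreover,
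$$\psi'-\psi=ch^\beta\int\xi\Big(\frac1a-2\Big)=-2c^2h^{\alpha+\beta}\int\frac{\xi^2}a.$$
This proves the first claim.

An estimator has the same distribution under two models with the same observed law, so $R_N\ge\operatorname{width}/2$. Finally, take $f=1$ and $e^*=1/2$, and compare $\mu=1/2$ with $\mu=1/2+cN^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$. Le Cam's two-point bound gives $R_N\gtrsim N^{-1/2}$. ∎

*Proof of Theorem 1.* *Upper bound.* If $K<C_0$, use $|\tau|\le1$. Otherwise take $H=C_0h$. The observed law determines $\widetilde\psi_d$, which is within $O(h^\rho)$ of $\psi_d$ by Proposition 2. The claim follows from (1).

*Lower bound.* Lemma S.2 gives the exponent $\alpha+\beta$. For $n\in\{0,1,2\}$, choose a smooth $\chi_n$ with compact support in $(0,1)$ such that $\int\chi_n(t)t^i\,dt$ equals $0$ for $i<n$ and $1$ for $i=n$. On a bin with lower corner $y$ and side lengths $h_1,\dots,h_q$, set
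$$\xi_n(x):=\Big(\frac h{h_1}\Big)^n\chi_n\Big(\frac{x_1-y_1}{h_1}\Big)\prod_{j\ge2}\chi_0\Big(\frac{x_j-y_j}{h_j}\Big).$$
This function is $h$-smooth and vanishes near the boundary of every bin. On every bin, the average of $\xi_nx_1^i$ is $0$ for $i<n$ and $h^n$ for $i=n$. Three pairs of models give the remaining exponents.

1. Let $f=1$ and $\omega=2+cx_1$. Compare $\mu=1/2$ with $\mu'=1/2+ch^\beta\xi_1\omega$. The difference $a\mu'-a\mu=ch^\beta\xi_1$ integrates to zero on every bin, and $\psi'-\psi=c^2h^{\beta+1}$.

2. Let $f=1$. Compare $(a,\mu)=(1/2+ch^\alpha\xi_1,\ 1/2+cx_1)$ with $(a',\mu')=(1/2,\ \mu+2c^2h^{\alpha+1})$. The bin averages of $a$ and $a'$ agree, and so do those of $a\mu$ and $a'\mu'$. Here $\psi'-\psi=2c^2h^{\alpha+1}$.

3. Let $\omega=2+c(x_1-1/2)$ and $\mu=1/2+cx_1$. Compare $a=1/2$ with $a'=1/2+ch^\gamma\xi_2$. Since $\omega$ and $\mu$ are affine, the bin integrals of $a$, $a\omega$, and $a\mu$ are unchanged, and both densities integrate to one. Here $\psi'-\psi=c^3h^{\gamma+2}$. ∎

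## S.2 Proofs for Section 3

*Proof of Proposition 3.* If $H>1$, then $A_N\gtrsim1$ and the error bound is trivial. Suppose $H\le1$. Then $N\ge NH^q\ge C_0^q\log N\ge J+1$ for large $C_0$, so the estimator is defined.

*Bias.* Put $\delta:=\eta^2/(8L)$ and $z_B:=\mathrm E[Z_B]$. By Proposition 2, $\|I-G_B/(2L)\|\le1-2\delta$. On the complex ball of radius $\delta$ around $z_B$, the geometric series therefore gives
$$|\Psi|\lesssim1,\qquad |\Psi(u,v,G)-u'G^{-1}v|\lesssim(1-\delta)^J\le N^{-1}.\tag{S.3}$$
Since $\mathrm E[\widehat\Psi_B]=\Psi(z_B)$, Proposition 2 shows that $\widehat\psi_d$ has bias $O(A_N+N^{-1})$.

*Variance.* Let $\Psi_{B,k}$ be the $k$th derivative of $\Psi$ at $z_B$ divided by $k!$, viewed as a symmetric $k$-linear form. Cauchy's estimate, polarization, and (S.3) give $\|\Psi_{B,k}\|\le C^k$ for $k\ge1$. In this proof, $C$ denotes constants that do not depend on $J$ or $C_0$.

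The statistic $\widehat\Psi_B$ is the unique symmetric function of $Z_{B,1},\dots,Z_{B,N}$ that is affine in each argument and equals $\Psi$ on the diagonal. Taylor's formula at $z_B$ therefore gives
$$\widehat\psi_d-\mathrm E[\widehat\psi_d]=\sum_{k=1}^{J+1}U_k,$$
where $U_k$ is the U-statistic with kernel
$$\sum_B|B|\,\Psi_{B,k}(Z_{B,1}-z_B,\dots,Z_{B,k}-z_B).$$
These kernels have mean zero in each argument. Hence the $U_k$ are uncorrelated, and $\operatorname{Var}(U_k)$ is the second moment of the kernel divided by $\binom Nk\ge(N/k)^k$.

Centering each argument is an orthogonal projection, so removing the centering can only increase the second moment. After it is removed, the summand for $B$ vanishes unless all $k$ observations lie in $B$. The summands then have disjoint supports. Since $\|Z_B\|\le C/|B|$ and $\Pr(X\in B)\le L|B|$, the second moment is at most
$$C^k\sum_B|B|^{2-k}\le C^kH^{-q(k-1)}.$$
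It follows that
$$\operatorname{Var}(U_k)\le H^q\Big(\frac{Ck}{NH^q}\Big)^k.$$
Choose $C_0$ so large that $C(J+1)/(NH^q)\le1/2$. Then $\operatorname{Var}(U_1)\lesssim1/N$, and
$$\sum_{k\ge2}\operatorname{Var}(U_k)\le\frac{C^2}{N^2H^q}\sum_{k\ge2}k^22^{2-k}\lesssim\frac1{N\log N}.$$
This proves the error bound for $\widehat\psi_d$. The bound for $\widehat\tau$ follows from (1) and $\mathrm E[D]\ge\eta$.

*Efficiency.* If $\sqrt NA_N\to0$, then $H\to0$, and only $U_1$ contributes at order $N^{-1/2}$. On block $B$, let $\mu^\circ:=b'G_B^{-1}v_B$ and $\omega^\circ:=b'G_B^{-1}u_B$. Differentiate $u'G^{-1}v$, and apply Cauchy's estimate to the second bound in (S.3). The uncentered kernel of $U_1$ is
$$T\mu^\circ+\mathbb I\{D=d\}\big(Y\,T\omega^\circ-T(\omega^\circ\mu^\circ)\big)+O(N^{-1}).$$
By (S.2) and Lemma S.1, it converges uniformly to $\mu(X)+\mathbb I\{D=d\}\,\omega(X)(Y-\mu(X))$. After centering, this is the efficient influence function for $\psi_d$. The delta method in (1) gives those of the ATE and the ATT. ∎

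**Lemma S.3 (Lower bounds for sparse tables).** *Fix $\varepsilon\in(0,1)$, let $\ell:=N^{-(1+\varepsilon)/q}$, and suppose $K\ell\ge8\Lambda$.*

*(i) If $\gamma=0$, then $R_N(Q_K)\gtrsim h\ell^s+\ell^{\alpha+\beta}$.*

*(ii) If $\gamma\le s$, then $R_N(Q_K)\gtrsim\min\{h^{1+\gamma}\ell^s,\ N^{-1/2+\varepsilon/4}\}$.*

*Proof.* By Lemma S.2, it suffices to consider large $N$.

*Step 1: Models.* Merge bins into boxes with side lengths in $[\ell,3\ell]$. There are at most $N^{1+\varepsilon}$ boxes. For each box $A$, choose an $\ell$-smooth $\varphi_A$ with values in $[0,1]$ and compact support inside $A$. Let it equal one on the concentric box with half the side lengths. Let $\xi_A$ equal $\xi_1$ on the bins contained in this smaller box, and zero elsewhere. Since $K\ell\ge8\Lambda$, these bins fill a fraction at least $4^{-q}$ of $A$. Note that $\xi_A\varphi_A=\xi_A$.

Give each box a multiplier $t\in[1,1+c]$ and signs $\sigma_1,\sigma_2\in\{-1,1\}$. For $\theta\in(0,1]$, define three families on $A$, each with two amplitudes $\delta_1,\delta_2\le1/4$:

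| Family | $a$ | $\omega$ | $\mu$ | $(4\delta_1,4\delta_2)$ |
|---|---|---|---|---|
| I | $\frac t2(1+c\sigma_1h^\gamma\xi_A)$ | $2+cx_1$ | $\frac12+c\theta\sigma_2\ell^\beta\varphi_A$ | $(h^{1+\gamma},\theta\ell^\beta)$ |
| II | $\frac t2(1+c\sigma_1h^\gamma\xi_A)$ | $2+c\theta\sigma_2\ell^\alpha\varphi_A$ | $\frac12+cx_1$ | $(h^{1+\gamma},\theta\ell^\alpha)$ |
| III | $\frac t2$ | $2+c\sigma_1\ell^\alpha\varphi_A$ | $\frac12+c\theta\sigma_2\ell^\beta\varphi_A$ | $(\ell^\alpha,\theta\ell^\beta)$ |

Here $a$ is unnormalized, and the density is $f=a\omega/\int a\omega$. These models belong to $\mathcal P$ if $\gamma=0$. Families I and II also belong to $\mathcal P$ if $\gamma\le s$ and $t=1$ in every box. Put $\Delta:=\delta_1\delta_2$.

An observation $o$ consists of a bin and one of the events $\{D=1\}$, $\{D=0,Y=0\}$, and $\{D=0,Y=1\}$. Its unnormalized mass is the bin integral of $a\omega-a$, $a-a\mu$, or $a\mu$. No term in $\sigma_1\sigma_2$ appears, because $\xi_A\varphi_A=\xi_A$ integrates to zero on every bin. For small $c$, the mass is therefore
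$$t\,\nu(o)\,\big(1+\sigma_1g_1(o)+\sigma_2g_2(o)\big),\qquad |g_1|\le\delta_1,\quad|g_2|\le\delta_2,\tag{S.4}$$
where $\nu$, $g_1$, and $g_2$ do not depend on $(t,\sigma_1,\sigma_2)$. The factor $\nu(o)$ is of the order of the volume of the bin.

By contrast, the coefficient of $t\sigma_1\sigma_2$ in $\int_Aa\omega\mu$ is positive and of order $\Delta|A|$. This follows from $\int_A\xi_Ax_1\asymp h|A|$ in Families I and II, and from $\int_A\varphi_A^2\asymp|A|$ in Family III.

*Step 2: Priors.* For an integer $m\ge1$, let $t$ be uniform on $m$ fixed distinct points of $[1,1+c]$, with $t=1$ if $m=1$. By invertibility of the Vandermonde matrix, there is a function $\pi$ with $|\pi|\le1$ such that
$$\mathrm E[\pi(t)\,t]>0,\qquad \mathrm E[\pi(t)\,t^j]=0\quad\text{for }2\le j\le m.\tag{S.5}$$
Under prior $\pm$, the signs have probabilities $(1\pm\pi(t)\sigma_1\sigma_2)/4$ given $t$. Boxes are independent. The laws of $(t,\sigma_1)$ and of $(t,\sigma_2)$ are the same under both priors.

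For (i), take $m=\lceil2/\varepsilon\rceil$ and $\theta=1$, and use each family in turn. For (ii), take $m=1$, and use Family I if $s=\beta$ and Family II otherwise. In that case choose $\theta$ so that $\Delta=\min\{h^{1+\gamma}\ell^s/16,\ N^{-1/2+\varepsilon/4}\}$.

*Step 3: The priors cannot be distinguished.* Suppose the observations form a Poisson process with intensity $4N$ times (S.4). Its expected size is at least $2N$, so it has at least $N$ points with probability tending to one. Given their number, the points are an independent sample from the model. Any estimator based on $N$ observations can thus be applied in this experiment.

Fix a box $A$. Let $\lambda:=4N\sum_{o\in A}\nu(o)\lesssim N^{-\varepsilon}$, and assume $\lambda\le1$. With respect to the measure $\sum_n(4N\nu)^{\otimes n}/n!$, the points $o_1,\dots,o_n$ in this box have density
$$t^n\prod_{i=1}^n\big(1+\sigma_1g_1(o_i)+\sigma_2g_2(o_i)\big)\,\exp\big\{-t\lambda(1+\sigma_1\bar g_1+\sigma_2\bar g_2)\big\},$$
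where $\bar g_j$ is the $\nu$-average of $g_j$ over the box. Expanding the exponential gives
$$\sum_{k\ge0}\frac{(-\lambda)^k}{k!}\,t^{n+k}F_{n,k}(\sigma_1,\sigma_2),$$
where $F_{n,k}$ is a product of $n+k$ affine functions, each bounded by $3/2$ on $[-1,1]^2$. The two prior means $p_+$ and $p_-$ of this density satisfy
$$p_+-p_-=2\sum_{k\ge0}\frac{(-\lambda)^k}{k!}\,\mathrm E[\pi(t)t^{n+k}]\cdot\frac14\sum_{\sigma_1,\sigma_2}\sigma_1\sigma_2F_{n,k}(\sigma_1,\sigma_2).$$
The last factor is the average of $\partial_1\partial_2F_{n,k}$ over $[-1,1]^2$. It vanishes if $n+k\le1$, and its absolute value is at most $C^{n+k}\Delta$. Together with (S.5), this removes all terms with $n+k\le m$. Hence
$$|p_+-p_-|\le C^{n+1}\Delta\,\lambda^{(m+1-n)_+}.$$
Also $p_-\ge2^{-n}e^{-3}$. The chi-squared divergence for this box is thus at most
$$\sum_{n\ge0}\frac{\lambda^n}{n!}\,C^{n+1}\Delta^2\lambda^{2(m+1-n)_+}\lesssim\Delta^2\lambda^{m+1}.$$
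Squared Hellinger distance is bounded by the chi-squared divergence and is subadditive over independent boxes. For the full mixtures it is therefore $O(\Delta^2N^{1-m\varepsilon})$. This tends to zero under both choices in Step 2.

*Step 4: The effects differ.* Let $(I_1,I_2,I_3,I_4):=(\int a\omega,\int a,\int a\mu,\int a\omega\mu)$. Then
$$\tau_{\mathrm{ATE}}=-\frac{I_4}{I_1},\qquad \tau_{\mathrm{ATT}}=\frac{I_3-I_4}{I_1-I_2},$$
and the denominators are bounded above and away from zero. Each $I_j$ is a sum of independent box contributions of size $O(\ell^q)$, so its variance is $O(\ell^q)=o(1/N)$. By Steps 1 and 2, the means of $I_1$, $I_2$, and $I_3$ agree under the two priors, while those of $I_4$ differ by order $\Delta$.

Suppose $\Delta\ge N^{-1/2}$. Under the two priors, $\tau$ is then within $o_p(\Delta)$ of two constants whose distance is of order $\Delta$. An estimator whose worst-case error is a sufficiently small multiple of $\Delta$ would yield, by Markov's inequality, a test between the priors with total error probability below $1/2$. This contradicts Step 3, so $R_N\gtrsim\Delta$. If $\Delta<N^{-1/2}$, the same bound follows from Lemma S.2. ∎

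*Proof of Theorem 4.* Theorem 1 and Lemma S.2 give $R_N\gtrsim N^{-1/2}+h^\rho$ in all cases.

For (i), apply Proposition 3. Under (a), $H_N\le h$, so $A_N\lesssim h^\rho$. Under (b) or (c), $H_N^{\alpha+\beta}\lesssim N^{-1/2}$. The remaining term satisfies
$$h^{1+\gamma}H_N^s\le h^{2+2\gamma}+H_N^{2s}\lesssim h^\rho+N^{-1/2}$$
under (b), and $h^{1+\gamma}H_N^s\le h^{1+s}\le h^\rho$ under (c).

For (ii), the upper bound is Proposition 3. For the lower bound, $R_N\gtrsim h\ell^s+\ell^{\alpha+\beta}$ holds by Lemma S.3(i) if $K\ell\ge8\Lambda$. Otherwise $\ell\lesssim h$, and it follows from $R_N\gtrsim h^\rho$. Hence $R_N\gtrsim N^{-\varepsilon(\alpha+\beta)/q}\mathcal R$, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 5.* If $\kappa>\kappa^*$ and $\alpha+\beta>q/2$, each term of $A_N$ is $o(N^{-1/2})$. Proposition 3 and Lemma S.2 give (i).

For (ii), Theorem 1 and Lemma S.2 cover $\kappa<1/(2\rho)$. In the remaining case,
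$$\kappa(1+s)\ge\kappa\rho\ge\frac12>\kappa(1+\gamma)+\frac sq.$$
Thus $\kappa(s-\gamma)>s/q$, which implies $\gamma<s$ and $\kappa>1/q$. Choose $\varepsilon$ so small that $\kappa>(1+\varepsilon)/q$ and $\kappa(1+\gamma)+(1+\varepsilon)s/q<1/2$. Lemma S.3(ii) applies for large $N$, and both terms in its minimum exceed $N^{-1/2}$ by a positive power of $N$. ∎

## S.3 Proofs for Section 4

*Proof of Theorem 6(i).* Lemma S.2 gives the lower bounds. The upper bounds are trivial for bounded $M$.

For binomial rounding, let $h:=1/n$ and use the cubes as patches. Within a cube, the probabilities $Q(w\mid x)$ are the tensor Bernstein polynomials, which form a basis of $\mathbb V_{2r}$. Define $Tp(w)$ as the coefficient of $Q(w\mid\cdot)$ in the expansion of $p$. Then
$$\mathrm E[Tp(W)\mid X,D,Y]=p(X),\qquad T1=1.$$
By equivalence of norms, $|Tp(W)|$ is bounded by a constant times the supremum of $|p|$ on the cube. Subtracting a constant gives $|Tp(W)-p(X)|\lesssim h\sup\|\nabla p\|$.

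Define blocks, $Z_B$, and the estimator as before, with $Tp(W)$ in place of $Tp(X)$. Now $u=\langle a\omega b\rangle$, $v=\langle a\mu b\rangle$, and $G=\langle abb'\rangle$ exactly. The proof of Proposition 2 applies with $\mathcal E=0$ and gives $|\widetilde\psi_d-\psi_d|\lesssim H^{\alpha+\beta}$. Taking $H=C_0h$ proves the bound on the width.

The proof of Proposition 3 uses only the properties of $T$ just listed, the eigenvalue bound, and (S.2). It therefore applies with $A_N$ replaced by $h^{\alpha+\beta}+H_N^{\alpha+\beta}$. Since $h\asymp M^{-1/q}$, the remaining claims follow. ∎

*Proof of Theorem 6(ii).* When $\gamma=0$, $\rho=\min\{\alpha,1\}+\min\{\beta,1\}$. Theorem 1 with $K=\lfloor M^{1/q}\rfloor$ gives the upper bound. For the lower bound, fix a partition into at most $M$ measurable cells and put $h:=(4M)^{-1/q}/6$. Lemma S.2 gives width $\gtrsim h^{\alpha+\beta}$. It remains to prove the lower bounds $h^2$ and $h^{1+s}$.

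*Step 1: Many cells are spread along one axis.* Cells with $|A|\ge1/(2M)$ have total volume at least $1/2$. Consider one of them. Suppose that, for every $j$, some union of three closed intervals of length $2h$ contains $x_j$ for more than a fraction $1-1/(2q)$ of $A$. More than half of $A$ would then lie in a set of volume at most $(6h)^q=1/(4M)$, which is impossible.

Hence, for some $j$, every such union misses at least a fraction $1/(2q)$ of $A$. Four independent uniform points of $A$ then have $j$th coordinates pairwise more than $h$ apart with probability at least $(2q)^{-3}$. Fix $j$ so that the cells with this property have total volume at least $1/(2q)$.

*Step 2: Two models with the same observed law.* Let $\zeta$ be a function of $x_j$ with $\|\zeta\|_s\lesssim1$. Set $(\omega,\mu)=(2+c\zeta,\ 1/2+cx_j)$ if $s=\alpha$, and $(\omega,\mu)=(2+cx_j,\ 1/2+c\zeta)$ otherwise.

Let $d_A(\zeta)$ be the $L^1(A)$ distance from $x_j\zeta$ to the span of $1$, $x_j$, and $\zeta$. By the Hahn–Banach theorem, there is a function $\xi$ with $|\xi|\le1$ that is orthogonal to this span on every cell and satisfies $\int_A\xi x_j\zeta=d_A(\zeta)$. Compare the constant $a=1/\int\omega$ with $a'=a(1+c\xi)$. Both models belong to $\mathcal P$ because $\gamma=0$. They have the same observed law, and $\psi'-\psi=ac^3\sum_Ad_A(\zeta)$.

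Let $t_1,\dots,t_4$ be the $j$th coordinates of four independent uniform points of $A$. Moving the minimum inside the expectation gives
$$d_A(\zeta)\ge\frac{|A|}4\,\mathrm E\Big[\min_{c_0,c_1,c_2}\sum_{i=1}^4\big|t_i\zeta(t_i)-c_0-c_1t_i-c_2\zeta(t_i)\big|\Big].\tag{S.6}$$

*Step 3: Choice of $\zeta$.* First take $\zeta(t)=t$. The residual in (S.6) is a monic quadratic, so its second divided difference equals one. Its absolute values at three points more than $h$ apart therefore sum to at least $h^2$. Step 1 gives $\sum_Ad_A(\zeta)\gtrsim h^2$.

Next, let $\varphi$ be smooth, compactly supported in $(0,1)$, and equal to one on an interval of length $7/8$. Take
$$\zeta(t)=h^s\sum_{k\in\mathbb Z}\sigma_k\,\varphi(t/h-U-k),$$
where $U$ is uniform on $[0,1]$ and the $\sigma_k$ are independent random signs. Every realization has $\|\zeta\|_s\lesssim1$.

Fix four points pairwise more than $h$ apart. With probability at least $1/2$, each lies where one of the bumps equals one, and these bumps are distinct. Hence, with probability at least $1/32$, $\zeta$ equals $h^s$ at the first two points and $-h^s$ at the other two. On these two pairs, the residual in (S.6) is affine in $t$ with slopes $h^s-c_1$ and $-h^s-c_1$. One of the slopes is at least $h^s$ in absolute value, so the sum in (S.6) is at least $h^{1+s}$.

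Averaging (S.6) over $\zeta$ and using Step 1 shows that some realization has $\sum_Ad_A(\zeta)\gtrsim h^{1+s}$. The three lower bounds together give $\operatorname{width}(Q)\gtrsim h^\rho\asymp M^{-\rho/q}$. ∎
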